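# Constrained Best Arm Identification in Grouped Bandits with Unlabeled Ratings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a grouped bandit in which each arm has $M$ independent attributes and is feasible if all their means reach a threshold. A pull returns the $M$ ratings of an arm without saying which attribute produced which rating. We show that the best feasible arm can still be identified, and we determine the cost instance by instance. We first prove a lower bound in terms of a hardness index $H$ built from weighted power sums. We then give a policy that nearly matches it on every nondegenerate instance with $H=e^{o(M)}$. In the worst case, a gap $\Delta$ costs $\binom{M+K}{K}^{\Theta(1)}$ pulls per arm, where $K=\lceil \ln M/\sqrt\Delta\rceil$. The same method determines, up to a constant in the exponent, the sample complexity of estimating the parameters of Poisson binomial and multinomial distributions.

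## I. Introduction

A caterer serves the same employees every week, and a tutor teaches the same class. Such a provider should be good on average and acceptable to everyone. Ratings, however, are usually anonymous. Three one-star ratings a week may come from three people who are always badly served, or from different people who each had one bad day.

Dharod, Sravani, Heda and Moharir [1] model the choice of a provider as a grouped bandit. Each arm consists of independent attributes, and the learner seeks the highest average among the arms whose attributes all meet a threshold. Their model assumes a separate record for each attribute. With such records, $O(\Delta^{-2}\ln(M/\delta))$ pulls of an arm settle its feasibility at margin $\Delta$ and error probability $\delta$. We ask what these records are worth: we keep the objective and remove the labels.

### A. Our Contributions

We introduce an explicit distance between arms that captures the information in unlabeled ratings, on any finite rating scale. It gives a lower bound for each instance (Theorem 1) and a single policy that nearly attains it (Theorem 2).

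We then evaluate these bounds. Theorem 3 gives the worst-case cost jointly in $M$ and $\Delta$. Theorem 4 shows that, when attribute means are spread over an interval, refuting feasibility has polynomial cost while certifying it has superpolynomial cost.

Two consequences lie outside bandits. Theorem 5 gives matching bounds for recovering all the attribute distributions. Corollary 1 closes a gap in the approximation of the largest root of a polynomial from its top coefficients.

### B. Related Work

The problem of [1] is studied with a fixed budget in [2], and a max-min objective is studied in [3]. All three works observe labels. Our rule for choosing arms follows LUCB [4] and its constrained versions [1], [5]. Our lower bound starts from the change of measure in [6].

For binary ratings, a pull has a Poisson binomial law. This law can be learned in total variation from a number of samples independent of $M$ [7]. For estimating its parameters within $\varepsilon$, the best bounds we know are a lower bound $2^{\Omega(1/\varepsilon)}$ for $M\ge1/\varepsilon$ [8], and an upper bound $2^{O(M\log(M/\varepsilon))}$ in a stronger sampling model [9].

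It is known that close power sums imply closeness in total variation [8], [10]–[12]. We borrow the expansion of the log generating function from this literature, and Lemma 8 of [8] is the closest precursor of our Lemma 1. Here we need a quadratic bound on KL divergence and an estimator that matches it. Shuffled independent observations are compared with their i.i.d. counterpart in [13], whereas we compare two shuffled laws.

The Chebyshev test for an extreme root is from Anari, Oveis Gharan, Saberi and Srivastava [14]. Pairing such tests with moment matching is familiar from [15]. Our Lemma 4 follows the approach to equal-weight quadrature in [16], [17].

## II. Problem Setting

There are $N$ arms, each with $M\ge2$ attributes. Ratings lie on a fixed scale $0=r_0<r_1<\dots<r_d=1$, and we write $r=(r_1,\dots,r_d)$.

An arm is described by a *profile* $p=(p_1,\dots,p_M)$, where $p_j\in\mathbb R^d$ lists the probabilities that attribute $j$ is rated $r_1,\dots,r_d$. Attribute $j$ has mean $\langle p_j,r\rangle$, and $\mu(p)$ is the average of these means. The profile is *feasible* if every mean is at least a given $\tau\in(0,1)$. Arm $i$ has profile $p^i$ and average $\mu_i$. A best feasible arm, if there is one, is denoted by $i^\star$ and its average by $\mu^\star$.

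A pull draws $M$ independent ratings and reveals only the vector $Y\in\mathbb Z^d$ of counts of $r_1,\dots,r_d$. We denote its law by $P_p$. When $d=1$, $Y$ is just the total reward of the arm. Arbitrary ratings in $[0,1]$ reduce to this case by replacing each rating $x$ with a Bernoulli($x$) draw.

The learner must return a best feasible arm or report that none exists. Fix $\delta\le0.1$. A policy is *$\delta$-correct* if, on every instance, it stops with a wrong answer with probability at most $\delta$. Its number of pulls is $\mathsf T$.

Table I gives a binary example with $\tau=0.25$. Only Arm 1 is feasible, yet the two totals have the same mean and variance.

*Table I: Illustrative example*

| Arm | Attribute means | Sum | Sum of squares | Sum of cubes |
|---|---|---|---|---|
| 1 | 0.3, 0.3, 0.6 | 1.2 | 0.54 | 0.270 |
| 2 | 0.2, 0.5, 0.5 | 1.2 | 0.54 | 0.258 |

Independence is what makes the problem solvable. If dependence were allowed, randomly permuting the ratings of Arm 2 would give a feasible arm with identical feedback.

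Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the scale, on $\tau$, and on parameters declared fixed.

## III. Lower Bound

For $u\in\mathbb C^d$, define
$$G_p(u)=\mathbb E\prod_{a=1}^d(1+u_a)^{Y_a}=\prod_{j=1}^M(1+\langle p_j,u\rangle),\qquad S_k(p;u)=\sum_{j=1}^M\langle p_j,u\rangle^k,$$
where the pairing is bilinear. For $\|u\|_\infty<1$,
$$\ln G_p(u)=\sum_{k\ge1}\frac{(-1)^{k-1}}{k}S_k(p;u).\tag{1}$$
For a polynomial $S$, let $\|S\|=\sup_{\|u\|_\infty\le1}|S(u)|$. Put $a_0=5\cdot2^d$ and $A=64a_0^2$. Our distance between profiles is
$$\rho(p,q)=\max_{1\le k\le M}w_k\|S_k(p)-S_k(q)\|,\qquad w_k=\Big(\frac{k}{AM}\Big)^{k/2}.$$

Let $\Gamma(p)$ be the infimum of $\rho(p,q)$ over profiles $q$ whose feasibility status is opposite to that of $p$. If $i=i^\star$, or if no arm is feasible, set $D_i=\Gamma(p^i)$. Otherwise set
$$D_i=\max\Big\{\Gamma(p^i)\,\mathbf 1[i\text{ infeasible}],\ \sqrt M(\mu^\star-\mu_i)_+\Big\}.$$
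The *hardness index* is $H=\sum_i h_i$, where $h_i=D_i^{-2}$. We consider instances with $H<\infty$, for which the correct answer is unique.

A profile is *$v$-regular* if $\operatorname{Cov}(Y)\succeq vM\,I$. This holds with a constant $v$ whenever a constant fraction of the attributes give every rating with at least constant probability.

**Theorem 1 (Lower bound).** *Fix $v>0$. There are $c,C$ such that every $\delta$-correct policy, on every instance with $v$-regular arms, satisfies*
$$\mathbb E\,\mathsf T\ge c\,\ln\frac1{2.4\delta}\sum_{i:\,h_i\ge C}h_i^{\eta(h_i)},\qquad \eta(h)=\max\Big\{c,\ 1-\frac{C}{\ln(2+M/\ln h)}\Big\}.$$

The bound applies even to a policy tuned to the given instance. All proofs are in the appendix.

## IV. Our Algorithm: Power Sum Sampling

The policy estimates all $M$ power sums at once. From a *block* of $n$ pulls $Y^1,\dots,Y^n$, it forms
$$\hat G(u)=\frac1n\sum_{m=1}^n\prod_a(1+u_a)^{Y^m_a}.$$
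If $k=1$ or $2a_0^k\le\sqrt n$, let $\hat S_k$ be $(-1)^{k-1}k$ times the degree-$k$ part of the formal series $\ln\hat G$. Otherwise let $\hat S_k=0$. Write $\rho(\hat S,q)=\max_{k\le M}w_k\|\hat S_k-S_k(q)\|$.

The policy runs in epochs $t=1,2,\dots$, each with a budget of $2^t$ pulls. Let $b_t=\lceil8\ln(8Nt^3/\delta)\rceil$. To *sample arm $i$ at level $\ell$*, it draws $b_t$ fresh blocks of size $4^\ell$ and sets
$$\mathcal C_i=\{q:\ \rho(\hat S,q)\le2^{-\ell}\text{ for more than half of the blocks}\}.$$
The arm is *accepted* if every profile in $\mathcal C_i$ is feasible, and *rejected* if none is. Let $L_i$ and $U_i$ be the infimum and supremum of $\mu$ on $\mathcal C_i$. To *refine* an arm is to sample it at the next level.

**Algorithm 1: Power Sum Sampling (PSS), one epoch**

1. Sample every arm at level $0$.
2. If all arms are rejected, report that none is feasible.
3. Let $a$ maximize $U_i$ among the non-rejected arms.
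4. If $a$ is not accepted, refine it and go to 2.
5. If $L_a>U_i$ for all other non-rejected arms $i$, return $a$.
6. Let $a'$ maximize $U_i$ among those other arms. Refine whichever of $a,a'$ has the lower level, and go to 2.

### A. Sampling Criteria

The policy first resolves the feasibility of the most promising arm and then compares it with its strongest competitor. Ties are broken arbitrarily.

### B. Stopping Criteria

The policy stops when line 2 or line 5 gives an answer. If a confidence set is empty or the budget would be exceeded, it discards its data and starts the next epoch.

## V. Analytical Performance Guarantees

**Theorem 2 (Upper bound).** *PSS is $\delta$-correct, and on every instance*
$$\mathbb E\,\mathsf T\le C\,(N+H)\,\ln\frac{N\ln(e+H)}{\delta}.$$

No regularity is needed here. To compare the two theorems, note that the arms omitted from Theorem 1 contribute $O(N)$ to $H$.

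- If $H\le M^s$ for a fixed $s$, then $h_i^{\eta(h_i)}\ge c_sh_i$. The bounds then agree up to constants, apart from the additive $N$ and the factor $N\ln(e+H)$ inside the logarithm.
- If $H=e^{o(M)}$, they agree up to a further factor $H^{o(1)}$.

These guarantees concern samples. We make no claim about the time needed to optimize over $\mathcal C_i$.

## VI. Explicit Rates

Write $B_K=\binom{M+K}{K}$. Consider instances with arbitrary independent unlabeled ratings in $[0,1]$. Let $\mathcal I_\Delta$ contain those in which every arm's smallest attribute mean is at least $\Delta$ away from $\tau$, and the best feasible arm, if any, leads the other feasible arms by at least $\Delta$.

**Theorem 3 (Worst case).** *For all $M\ge2$ and $0<\Delta\le c$, with $K=\lceil\ln M/\sqrt\Delta\rceil$,*
$$c\,N B_K^{\,c}\ln\frac1\delta\ \le\ \inf_{\delta\text{-correct}}\ \sup_{\mathcal I_\Delta}\ \mathbb E\,\mathsf T\ \le\ N B_K^{\,C}\ln\frac N\delta .$$

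The cost per arm is thus $M^{\Theta(\ln M/\sqrt\Delta)}$ for $\Delta\ge1/M$. It is $e^{\Theta(M)}$ for $\Delta\asymp(\ln M/M)^2$, and $\Delta^{-\Theta(M)}$ for $\Delta\le M^{-3}$.

Superpolynomial cost also occurs for ordinary arms.

**Theorem 4 (Spread-out arms).** *Let $d=1$. Fix a probability law $\nu$ on $[a,b]\subset(0,1)$ with density bounded away from zero, and let $p_j$ be its $(j-\frac12)/M$ quantile. As $M\to\infty$:*

1. *If $a>\tau$, then $\Gamma(p)^{-2}=M^{\Theta(\ln M)}$.*
2. *If $a<\tau$, let $s$ be the least integer such that no law on $[\tau,1]$ shares the first $s$ moments of $\nu$. Then $\Gamma(p)^{-2}=O(M^{s-2})$. This order is exact if the first $s-1$ moments of $\nu$ form an interior point of the moment set of laws on $[\tau,1]$.*

The same distance governs recovery of the whole profile.

**Theorem 5 (Parameter estimation).** *Let $M\ge2$, $0<\varepsilon\le c$ and $K=\lceil\ln M/\varepsilon\rceil$. The minimax number of samples from $P_p$ needed to estimate all of $p_1,\dots,p_M$ within $\varepsilon$ in $\|\cdot\|_\infty$, up to relabeling and with probability $3/4$, is $B_K^{\Theta(1)}$.*

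For fixed $\varepsilon$ and large $M$, this is $M^{\Theta(\ln M/\varepsilon)}$. In that regime the lower bound of [8] is a constant and the upper bound of [9] is $2^{O(M\log M)}$.

**Corollary 1 (Largest root).** *For $1\le k\le M/500$, there are two monic polynomials of degree $M$ with nonnegative real roots and the same top $k$ nonleading coefficients whose largest roots have ratio at least*
$$\max\Big\{1+\Big(\frac{\ln(M/2)}{2k}\Big)^2,\ \frac14\Big(\frac M2\Big)^{1/k}\Big\}.$$

For $\ln M<k\le M/500$, this matches the upper bound $1+O(\ln M/k)^2$ of [14], whose lower bound has $\ln(2M/k)$ in place of $\ln M$. It also proves their Theorem 3.3 without its assumption of the Erdős girth conjecture.

## APPENDIX

The weights $w_k$ decrease on $1\le k\le M$, and $\|S_k(p)\|\le M$ for all $k$. The term $k=1$ of $\rho$ and the bound $kw_k\le M^{-1/2}$ give, respectively,
$$|\mu(p)-\mu(q)|\le\sqrt{A/M}\,\rho(p,q),\qquad \rho(p,q)\le M^{-1/2}\sum_j\|p_j-q_j\|_1.\tag{2}$$

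Let $E_l(p)$ be the degree-$l$ part of $G_p$. Then
$$\|E_l(p)-E_l(q)\|\le C^M\rho(p,q).\tag{3}$$
To see this, fix $\|u\|_\infty\le1$. Up to order $z^M$, the polynomial $G_p(zu)$ is the exponential of the first $M$ terms of (1). On $|z|=1/2$, the exponents for $p$ and $q$ have modulus at most $M$ and differ by at most $\rho(p,q)/w_M$. Cauchy's estimate gives (3).

### PROOF OF LOWER BOUND

**Lemma 1.** *Fix $v>0$. Suppose that $p$ is $v$-regular, that $\rho(p,q)\le\varepsilon\le c$, and that each attribute of $q$ gives each of the $d+1$ ratings with probability at least $\varepsilon^3/M$. With $h=\varepsilon^{-2}$,*
$$\mathrm{KL}(P_p\|P_q)\le Ch^{-\eta(h)}.$$

*Proof.* Write $P=P_p$, $Q=P_q$ and $L=\ln h\ge1$. Every possible count vector $x$ satisfies $\ln(1/Q(x))\le L_0:=M\ln(M/\varepsilon^3)$. The divergence is the sum over $x$ of
$$P\ln(P/Q)-P+Q\ \le\ \min\big\{(P-Q)^2/Q,\ (1+L_0)|P-Q|\big\}.\tag{4}$$

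*Step 1: extreme cases.* Fourier inversion and (3) give $\|P-Q\|_1\le C^M\varepsilon$. Hence $\mathrm{KL}\le C^MLe^{-L/2}$. This is at most $Ce^{-L/4}$ if $L\ge C_1M$ for a large constant $C_1$, or if $M$ is bounded. In both cases $M/L$ is bounded, so $\eta(h)=c\le1/4$ for suitable constants in $\eta$.

We may therefore assume that $M$ is large and $L\le C_1M$, so that $L_0\le CM^2$. Steps 2–5 show that, for every $1\le k\le M$,
$$\mathrm{KL}\le C^k\beta^2,\qquad \beta=\varepsilon+M(k/M)^{k/2}.\tag{5}$$

*Step 2: tilting.* Let $|\cdot|$ be the Euclidean norm. The mean and covariance of $Y$ are linear in $(S_1,S_2)$. Thus $|\mathbb E_pY-\mathbb E_qY|\le C\varepsilon\sqrt M$, and the covariances differ by at most $C\varepsilon M$ in norm. In particular, $q$ is $v/2$-regular.

Put $g_p(s)=\mathbb E_pe^{\langle s,Y\rangle}$, where $s=\theta+\mathrm it$. For $|\theta|\le1$, tilting by $e^{\langle\theta,Y\rangle}$ preserves independence and multiplies each rating probability by at least $e^{-2}$. The tilted covariances under $p$ and $q$ therefore lie between $\kappa MI$ and $MI$, where $\kappa=v/(2e^2)$.

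Let $z_j=e^{\mathrm it_a}$ when attribute $j$ is rated $r_a$, with $t_0=0$. Under either tilted law,
$$|\mathbb Ez_j|^2=1-\operatorname{Var}z_j,\qquad \sum_j\operatorname{Var}z_j\ge\kappa M\sum_a|e^{\mathrm it_a}-1|^2.$$
With $\alpha=\kappa^2/(16d)$, both $g=g_p$ and $g=g_q$ therefore satisfy
$$|g(\theta+\mathrm it)|\le g(\theta)e^{-3\alpha M|t|^2}\qquad(t\in[-\pi,\pi]^d).\tag{6}$$

*Step 3: comparing generating functions.* Let $\Lambda=\ln(g_p/g_q)$. Apply (1) with $u_a=e^{s_a}-1$. For $|s|\le1/4$ and any $1\le k\le M$,
$$|\Lambda(s)|\le\sum_{l<k}\frac{\varepsilon}{w_l}(2|s|)^l+4M(2|s|)^k.\tag{7}$$
The case $k=3$ shows that, for a small constant $\sigma$ and small enough $\varepsilon$,
$$|\Lambda(s)|\le1+\alpha M|s|^2\qquad(|\theta|,|t|\le\sigma).$$
We also use the elementary inequality
$$y^l\le(l/(\alpha M))^{l/2}e^{\alpha My^2}\qquad(y\ge0).\tag{8}$$
Applied to each term of (7), it gives $|\Lambda|\le C^k\beta e^{\alpha M|s|^2}$. Consequently,
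$$|e^{\Lambda}-1|\le|\Lambda|e^{|\Lambda|}\le C^k\beta e^{2\alpha M|s|^2}\qquad(|\theta|,|t|\le\sigma).\tag{9}$$

*Step 4: the likelihood ratio.* Call $x$ *central* if $|x-\mathbb E_qY|<\kappa\sigma M/2$. For central $x$, the function $\ln g_q(\theta)-\langle\theta,x\rangle$ is $\kappa M$-strongly convex on $|\theta|\le\sigma$. It vanishes at the origin and is positive on the boundary. It thus has an interior minimizer $\theta$. The corresponding tilted mean is $x$, and
$$\kappa M|\theta|\le|x-\mathbb E_qY|.\tag{10}$$

Fourier inversion gives
$$\frac{Q(x)e^{\langle\theta,x\rangle}}{g_q(\theta)}=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\frac{g_q(\theta+\mathrm it)}{g_q(\theta)}e^{-\mathrm i\langle t,x\rangle}\,dt.$$
For $|t|\le M^{-2/5}$, the integrand is $\exp(-t^\top\Sigma t/2+O(M^{-1/5}))$, where $\Sigma\preceq MI$ is the tilted covariance. Elsewhere its modulus is at most $e^{-3\alpha M^{1/5}}$, by (6). The right side is therefore at least $cM^{-d/2}$ for large $M$. Inverting $P-Q$ with the same tilt yields
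$$\Big|\frac{P(x)}{Q(x)}-1\Big|\le CM^{d/2}\int_{[-\pi,\pi]^d}\frac{|(g_p-g_q)(\theta+\mathrm it)|}{g_q(\theta)}\,dt.$$

For $|t|\le\sigma$, (6) and (9) bound the integrand by $C^k\beta e^{2\alpha M|\theta|^2}e^{-\alpha M|t|^2}$. For $|t|>\sigma$, it is at most $(1+e^{1+\alpha M|\theta|^2})e^{-3\alpha M\sigma^2}$. By (8) at $y=\sigma$, we have $M^{d/2}e^{-3\alpha M\sigma^2}\le C^k\beta$. Hence
$$|P(x)/Q(x)-1|\le C^k\beta e^{2\alpha M|\theta|^2}.$$

*Step 5: summation.* By (4) and (10), the central points contribute at most
$$C^k\beta^2\,\mathbb E_q\exp\big(|Y-\mathbb E_qY|^2/(dM)\big).$$
Hoeffding's inequality gives $\mathbb E\exp((Y_a-\mathbb EY_a)^2/M)\le3$ for each $a$, so the displayed expectation is at most $3$ by Jensen's inequality. The remaining points have probability at most $Ce^{-cM}$ under both laws. By (4) and (8), they contribute at most $CM^2e^{-cM}\le C^k\beta^2$. This proves (5).

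*Step 6: choosing $k$.* Suppose $L\le M/121$, and take $k=\lceil(2L+4\ln M)/\ln(M/L)\rceil$. Then
$$k\le5+\frac{6L}{\ln(M/L)}\le11L\le\sqrt{ML}.$$
Thus $k\ln(M/k)\ge L+2\ln M$, which gives $\beta\le2\varepsilon$. By (5),
$$\mathrm{KL}\le C\exp\big(-L+CL/\ln(M/L)\big).$$
For $L\le c_1M$ with $c_1$ small, this is also at most $Ce^{-L/2}$, and the lemma follows.

For $c_1M<L\le C_1M$, use the value of $k$ belonging to $L=c_1M$. It gives $\mathrm{KL}\le Ce^{-c_1M/2}\le Ce^{-cL}$, which suffices because $M/L$ is bounded. ∎

*Proof of Theorem 1.* Assume $\mathbb E\,\mathsf T<\infty$, and fix an arm $i$ with $D_i\le c$. We construct a nearby profile that changes the correct answer.

If $i=i^\star$ or no arm is feasible, choose $q$ of the opposite status with $\rho(p^i,q)\le2D_i$.

Otherwise, choose a feasible $q$ with $\rho(p^i,q)\le2D_i$. By (2), $\mu^\star-\mu(q)\le CD_i/\sqrt M$. Regularity gives $1-\mu_i\ge\operatorname{Var}\langle r,Y\rangle/M\ge v$, so $1-\mu(q)\ge v/2$. Mix every attribute of $q$ with the point mass at rating $1$, with weight $CD_i/\sqrt M$ for a large enough $C$. The result is feasible and has average at least $\mu^\star+D_i/\sqrt M$.

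In both cases, (2) gives $\rho(p^i,q)\le C_2D_i$ for a constant $C_2\ge1$. Put $\varepsilon=2C_2D_i$. Now mix every attribute, with weight $\varepsilon^2/M$, with a fixed rating law of full support and mean $\tau$. This preserves feasibility status, moves the profile by at most $2\varepsilon^2$ in $\rho$, and moves its average by less than $D_i/\sqrt M$.

The final $q$ satisfies the hypotheses of Lemma 1, and substituting it for $p^i$ makes the original answer wrong. Since $\eta$ is nonincreasing and at most $1$,
$$\mathrm{KL}(P_{p^i}\|P_q)\le Ch_i^{-\eta(h_i)}.$$

Let $\mathsf T_i$ be the number of pulls of arm $i$. For two instances that differ only in arm $i$ and have no common correct answer, [6, Lemma 1] gives
$$\mathbb E\,\mathsf T_i\cdot\mathrm{KL}(P_{p^i}\|P_q)\ge\ln\frac1{2.4\delta}.$$
Termination on the second instance is not needed, since one can truncate the policy at time $n$ and let $n\to\infty$. Summing over $i$ completes the proof. ∎

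### PROOF OF UPPER BOUND

**Lemma 2.** *For every profile $p$ and every $n\ge1$, a block of $n$ pulls satisfies $\rho(\hat S,p)\le n^{-1/2}$ with probability at least $3/4$.*

*Proof.* The function $R=\hat G/G_p-1$ is analytic on $\|u\|_\infty<1$. Fix $k\le M$ and put $s=\sqrt{k/(16M)}\le1/4$.

Consider $u$ on the torus $|u_1|=\dots=|u_d|=2s$. Each attribute contributes to $\prod_a(1+u_a)^{Y_a}$ an independent factor with variance at most $4s^2$ and mean of modulus at least $1/2$. Therefore
$$\mathbb E|R(u)|^2\le(1+16s^2)^M/n\le e^k/n.$$
By Parseval's identity and Cauchy–Schwarz, $\sup_{\|u\|_\infty\le s}|R|^2$ is at most $(4/3)^d$ times the mean of $|R|^2$ over the torus. By Markov's inequality, except with probability $2^{-k}/4$,
$$\sup_{\|u\|_\infty\le s}|R|\le a_0^k/\sqrt n.$$
This holds for all $k\le M$ simultaneously with probability at least $3/4$. Assume that it does.

If $2a_0^k\le\sqrt n$, then $|\ln(1+R)|\le2|R|$ on this polydisc. By (1) and Cauchy's estimate,
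$$\|\hat S_k-S_k(p)\|\le2k\,s^{-k}a_0^k/\sqrt n\le1/(w_k\sqrt n).$$
For $k=1$, the error is the linear part of $R$, so the same bound holds for every $n$. In the remaining case, $k\ge2$ and $\hat S_k=0$. The error is then at most $M\le s^{-k}\le2s^{-k}a_0^k/\sqrt n$, and the bound holds again. ∎

*Proof of Theorem 2.* By Lemma 2 and Hoeffding's inequality, a confidence set misses the true profile with probability at most $e^{-b_t/8}$. Epoch $t$ builds at most $Nt$ sets. Call the epoch *good* if all of them contain the true profiles. It fails to be good with probability at most $\delta/(8t^2)$. Answers given in good epochs are correct, so PSS is $\delta$-correct.

Any two members of a level-$\ell$ set share a block. The set therefore has $\rho$-diameter at most $2^{1-\ell}$, and (2) gives
$$U_i-L_i\le W_\ell:=2^{1-\ell}\sqrt{A/M}.$$
Call $\ell$ *final* for $i$ if $2^{-\ell}<D_i/(4\sqrt A)$. Consider a good epoch. If no arm is feasible, each arm is rejected upon reaching a final level. Otherwise, suppose arm $i$ is at a level at least $\ell$, where $\ell$ is final for $i$. The definition of $D_i$ implies:

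- if $i=i^\star$, the arm is accepted;
- if $i\ne i^\star$, the arm is rejected or $\mu_i<\mu^\star-2W_\ell$.

Since $i^\star$ is never rejected, $U_a\ge\mu^\star$ at every step. Thus line 4 refines an arm only from a level that is not final for it.

In line 6, let $\ell$ be the lower of the two levels. Then $U_{a'}\ge L_a\ge\mu^\star-W_\ell$, so both arms have average at least $\mu^\star-2W_\ell$. Neither is rejected. Hence $\ell$ is not final for any member of $\{a,a'\}\setminus\{i^\star\}$.

It follows that an arm $i\ne i^\star$ is refined only from levels with $4^\ell\le16Ah_i$, and $i^\star$ only from levels with $4^\ell\le16A\max_ih_i$. A good epoch therefore ends with an answer whenever $2^t\ge Cb_t(N+H)$.

This inequality holds for all $t\ge t_0$, for some $t_0$ with $2^{t_0}\le C(N+H)\ln(N\ln(e+H)/\delta)$. Epoch $t_0+m$ is reached with probability at most $8^{-m}$. Thus $\mathbb E\,\mathsf T\le C2^{t_0}$. ∎

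### PROOF OF EXPLICIT RATES

With $m=\min(M,K)$ and $R=\max(M,K)/m$, we have the standard bounds
$$(1+R)^m\le B_K\le(2eR)^m,\qquad B_K>K,\qquad B_{lK}\le B_K^{\,l}\quad(l\in\mathbb N).\tag{11}$$
We also use two classical inequalities of Bernstein:

- A polynomial of degree $k$ bounded by $1$ on $[-1,1]$ is bounded by $e^{kt}$ inside the ellipse with foci $\pm1$ and semi-major axis $\cosh t$.
- A trigonometric polynomial $g$ of degree $k$ satisfies $\int_0^{2\pi}|g'|\le k\int_0^{2\pi}|g|$.

**Lemma 3 (Polynomial tests).** *Let $u\in[-1,1]^d$, $x_j=\langle p_j,u\rangle$ and $y_j=\langle q_j,u\rangle$. Let $J$ be an interval of length $2$ containing these points. If $f$ is a complex polynomial of degree at most $K$ with $|f|\le1$ on $J$, then*
$$\Big|\sum_jf(x_j)-\sum_jf(y_j)\Big|\le B_K^{\,C}\rho(p,q).$$

*Proof.* Suppose $K\le M$. Since $J\subset[-3,3]$, the coefficients of $f$ have total modulus at most $C^K$. The left side is thus at most $C^K\rho(p,q)/w_K$, and (11) applies.

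Suppose $K>M$, and put $t=M/K$. Let $\mathcal E$ be the ellipse with foci at the ends of $J$ and semi-major axis $\cosh t$. Its distance from $J$ is at least $t^2/2$, and $|f|\le e^M$ on it. With $X(z)=\prod_j(z-x_j)$ and $Z(z)=\prod_j(z-y_j)$, the difference of sums equals
$$\frac1{2\pi\mathrm i}\oint_{\mathcal E}f\,\frac{X'Z-XZ'}{XZ}\,dz.$$
By (3), the coefficients of $X-Z$ have modulus at most $C^M\rho(p,q)$. A bound of the same form then holds for the numerator on $\mathcal E$. The denominator has modulus at least $(t^2/2)^{2M}$. The integral is therefore at most $C^M(K/M)^{4M}\rho(p,q)$, and (11) applies again. ∎

For a real polynomial $f$, let $V(f)=\int_{-1}^1|f'|$.

**Lemma 4 (Moving points).** *Let $k\ge1$ and $m\ge250k$. Split $[0,\pi]$ into $m$ equal cells, and take any $\theta_j$ in cell $j$. Let $\mathcal L$ be a linear functional on polynomials of degree at most $k$ with $|\mathcal Lf|\le V(f)$. Then there are $y_1,\dots,y_m\in[-1,1]$ such that, for all these polynomials,*
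$$\sum_jf(y_j)=\sum_jf(\cos\theta_j)+\mathcal Lf.$$

*Proof.* Put $\omega=\pi/m$ and $g(\theta)=\frac{d}{d\theta}f(\cos\theta)$. Then $\int_0^\pi|g|=V(f)$ and $\int_0^\pi|g'|\le kV(f)$. Comparing $g$ on each cell with $g(\theta_j)$ gives
$$\omega\sum_j|g(\theta_j)|\ge(1-\omega k)V(f)\ge V(f)/2.$$
By the Hahn–Banach theorem, every functional bounded by $\beta V(f)$ can be written as $\sum_jv_jg(\theta_j)$ with $|v_j|\le2\omega\beta$.

Start at the angles $\theta_j$, with residual $\mathcal L$. Represent the current residual in this form and move angle $j$ by $v_j$. As long as each angle stays within $4\omega$ of its starting point, the new residual is bounded by
$$2\omega\beta\sum_j\int_{\theta_j-4\omega}^{\theta_j+4\omega}|g'|\le2\omega\beta\cdot9\int_0^{2\pi}|g'|\le36\omega k\beta V(f)\le\tfrac12\beta V(f).$$
Iterate with $\beta=1,\frac12,\frac14,\dots$. Each angle moves by at most $4\omega$ in total, as required. The angles converge and the residual tends to zero. Let $y_j$ be the cosines of the limits. ∎

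**Lemma 5 (Hiding one point).** *Let $1\le k\le M/500$, $\gamma>0$ and $\cosh(k\gamma)\le M/2$. There are $x,y\in\mathbb R^M$ with equal power sums of degrees $1,\dots,k$ such that $x_1=\cosh\gamma$ and all other coordinates of $x$ and $y$ lie in $[-1,1]$.*

*Proof.* Let $\xi_l=\cos(l\pi/k)$ for $0\le l\le k$. Lagrange interpolation gives $f(\cosh\gamma)=\sum_l\lambda_lf(\xi_l)$ whenever $\deg f\le k$. The weights sum to $1$ and have signs $(-1)^l$. Taking $f$ to be the Chebyshev polynomial $T_k$ shows that $\sum_l|\lambda_l|=\cosh(k\gamma)$.

Round the partial sums of the $\lambda_l$ to the nearest integers, and let $n_l$ be the successive differences. Then $\sum_ln_l=1$ and $|n_l-\lambda_l|\le1$. Summation by parts shows that
$$\mathcal Lf=\sum_l(\lambda_l-n_l)f(\xi_l)$$
satisfies $|\mathcal Lf|\le V(f)/2$.

Put $n=\sum_l(n_l)_+\le(M/2+k+2)/2\le M/2$. Apply Lemma 4 to $\mathcal L$ with $m=M-n\ge250k$. Let $y$ consist of the resulting $m$ points and $(n_l)_+$ copies of each $\xi_l$. Let $x$ consist of $\cosh\gamma$, the $m$ points $\cos\theta_j$, and $(-n_l)_+$ copies of each $\xi_l$. Both vectors have $M$ coordinates, and
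$$\sum_jf(y_j)-\sum_jf(x_j)=\mathcal Lf+\sum_ln_lf(\xi_l)-f(\cosh\gamma)=0.\qquad∎$$

*Proof of Corollary 1.* Apply Lemma 5 with $\gamma=\ln(M/2)/k$, and use the roots $x_j+1$ and $y_j+1$. By Newton's identities, the top $k$ coefficients agree. The largest roots have ratio at least $(1+\cosh\gamma)/2\ge\max\{1+\gamma^2/4,\ e^\gamma/4\}$. ∎

**Lemma 6.** *Let $d=1$, fix $a>0$, and let $m,R$ be as in (11). Suppose that $p$ and $q$ have equal power sums up to degree $k$, where $\max(4,am)\le k\le m$. Suppose also that all their coordinates lie within $M/K$ of one point of $[0,1]$. Then $\rho(p,q)\le CB_K^{-c}$.*

*Proof.* If $K\le M$, then $\rho\le Mw_k\le M(AR)^{-k/2}$. If $K>M$, expand about the common point. For $l>k$, the $l$-th power sums differ by at most $2M2^lR^{-k}$, while $w_l\le A^{-l/2}$. In both cases,
$$\rho\le2M(AR/4)^{-k/2}.$$
Since $M\le Rm$ and $k\ge\max(4,am)$, we have $M(AR/4)^{-k/4}\le C$. Hence $\rho\le C(2eR)^{-am/4}$, and (11) finishes the proof. ∎

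*Proof of Theorem 3.* For the upper bound, reduce to binary ratings and run PSS. Take an arm of the instance and any profile of the opposite status. One of these two profiles has smallest mean $z$, and the other has all means at least $z+\Delta$. Let
$$f(x)=T_{4K}\Big(1-\frac{2(x-z-\Delta)}{2-\Delta}\Big).$$
Then $|f|\le1$ on $[z+\Delta,z+2]$ and $-1\le f\le f(z)$ on $[z,z+2]$. Moreover,
$$f(z)\ge T_{4K}(1+\Delta)\ge\tfrac12e^{4K\sqrt\Delta}\ge4M.$$
The sums of $f/f(z)$ over the two profiles thus differ by at least $1/2$. Lemma 3 and (11) give $\Gamma(p^i)\ge B_K^{-C}$ for every arm. Also $1/(M\Delta^2)\le B_K^C$. Hence $H\le NB_K^C$, and Theorem 2 applies.

For the lower bound, put
$$k=\Big\lfloor\frac{\sqrt{1-\tau}}{500}\min(M,K)\Big\rfloor.$$
Suppose first that $k\ge4$. Let $w=(8k/K)^2\le(1-\tau)/2$, and define $\gamma>0$ by $\cosh\gamma=1+2\Delta/w$. Then
$$k\gamma\le2k\sqrt{\Delta/w}=K\sqrt\Delta/4\le\tfrac12\ln M,$$
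so Lemma 5 applies. Map its two vectors coordinatewise by $x\mapsto\tau+w(1-x)/2$. This gives a profile $p$ with smallest mean $\tau-\Delta$ and a feasible profile $q$.

All coordinates lie within $M/K$ of $\tau$, because $w\le8k/K$ and $\Delta\le2\ln M/K$. By Lemma 6, $\Gamma(p)\le CB_K^{-c}$.

If $k<4$, then $M$ is bounded, since $\Delta\le c$ makes $K$ large. Take $p=(\tau-\Delta,\tau,\dots,\tau)$. By (2) and $B_K\le(K+1)^M$, we again have $\Gamma(p)\le\Delta\le CB_K^{-c}$.

In both cases the means lie in $[\tau/2,(1+\tau)/2]$, so $p$ is regular with a constant depending only on $\tau$. Since $B_K>K$ is large, Theorem 1 applied to $N$ copies of $p$ gives the lower bound. ∎

*Proof of Theorem 4.* We use Lemma 4 on other intervals by affine rescaling. If each cell contains $n$ available points, applying the lemma to $n$ disjoint groups handles any functional bounded by $nV(f)$.

For part 1, the upper bound on $\Gamma^{-2}$ was shown in the proof of Theorem 3. For the lower bound, take $k=\lfloor c\ln M\rfloor$ and $\mathcal Lf=f(p_1)-f(0)$. On $[a,b]$ we have $|f-f(p_1)|\le V(f)$, so Bernstein's inequality gives $|\mathcal Lf|\le C^kV(f)$.

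Each of the $250k$ cells corresponds to a subinterval of $[a,b]$ of length $\Omega(k^{-2})$. For small $c$ and large $M$, it contains at least $\lceil C^k\rceil$ of the points $p_2,\dots,p_M$. Move these points to add $\mathcal L$, and replace $p_1$ by $0$. The result is infeasible and has the same first $k$ power sums as $p$. Thus $\Gamma(p)\le Mw_k=M^{-\Omega(\ln M)}$.

For part 2, $s$ is finite because laws on $[\tau,1]$ form a compact set and moments determine a law on $[0,1]$. Each power sum of $p$ is $M$ times the corresponding moment of $\nu$, up to $O(1)$. By compactness, every feasible profile differs from $p$ by at least $cM$ in some power sum of degree at most $s$. Hence $\Gamma(p)\ge cMw_s\ge cM^{1-s/2}$.

The reverse bound is trivial for $s=1$. For $s\ge2$, the interior condition provides a law on $[\tau,1]$ that shares the first $s-1$ moments of $\nu$ and dominates a positive multiple of Lebesgue measure. Its $M$ quantiles match the first $s-1$ power sums of $p$ up to $O(1)$, and place $\Omega(M)$ points in each of $250(s-1)$ cells. A bounded number of applications of Lemma 4 makes the match exact. Thus $\Gamma(p)\le Mw_s\le CM^{1-s/2}$. ∎

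*Proof of Theorem 5.* For the upper bound, draw one block of size $n$ and output any profile $q$ with $\rho(\hat S,q)\le n^{-1/2}$. By Lemma 2, with probability at least $3/4$ such a profile exists and $\rho(p,q)\le2n^{-1/2}$. It suffices to show that $\rho(p,q)\ge B_K^{-C}$ whenever $p$ and $q$ cannot be matched within $\varepsilon$.

In that case, Hall's theorem gives an index set $I$ such that fewer than $|I|$ of the $q_j$ lie within $\varepsilon$ of $Z=\{p_j:j\in I\}$. On the torus $(\mathbb R/2\pi\mathbb Z)^d$, consider the function
$$x\mapsto\tfrac78-\tfrac34\min\{1,\operatorname{dist}_\infty(x,Z)/\varepsilon\}.$$
Jackson's theorem approximates a $\lambda$-Lipschitz function within $C\lambda/l$ by a real trigonometric polynomial of degree $l$ in each variable. Take such an approximation with error $1/8$ and degree $O(1/\varepsilon)$. Compose it with the polynomial $y\mapsto\Pr[\mathrm{Bin}(n',y)>n'/2]$, where $n'=\lceil8\ln(4M)\rceil$.

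The result $F$ has degree at most $C_3K$ and takes values in $[0,1]$. It is at least $1-1/(4M)$ on $Z$, and at most $1/(4M)$ at distance more than $\varepsilon$ from $Z$. Therefore $\sum_jF(p_j)-\sum_jF(q_j)\ge1/2$.

The $O(K^d)$ Fourier coefficients of $F$ have modulus at most $1$. So for some $u\in[-1,1]^d$, the sums of $e^{\mathrm iC_3K\langle\cdot,u\rangle}$ over $p$ and $q$ differ by at least $cK^{-d}$. Since $K\ge\ln M$, a Taylor polynomial of degree $CK$ approximates $e^{\mathrm iC_3Kx}$ on $[-1,1]$ within $cK^{-d}/(4M)$. Applying Lemma 3 to half of this polynomial and using (11) gives $\rho(p,q)\ge B_K^{-C}$.

For the lower bound, it suffices to use binary ratings. Let $k=\lfloor\min(M,K)/2000\rfloor$, and suppose first that $k\ge4$. Put $w=(24k/K)^2$ and $\cosh\gamma=1+18\varepsilon^2/w$. Then $k\gamma\le\varepsilon K/4\le\frac12\ln M$, so Lemma 5 applies with $\lfloor M/2\rfloor$ points. In both vectors, replace each coordinate $x$ by the pair
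$$\tfrac12\pm\sqrt{9\varepsilon^2+w(1-x)/2}.$$
If $M$ is odd, append $\frac12+3\varepsilon$ to both.

The resulting profiles have equal power sums up to degree $2k$. All their coordinates lie within $3\varepsilon+24k/K\le\min(1/4,M/K)$ of $1/2$. Lemma 6 gives $\rho\le CB_K^{-c}$.

If $k<4$, then $M$ is bounded. By (2), the same bound holds for the constant profile $\frac12+3\varepsilon$ and the profile obtained by moving one of its coordinates to $\frac12$.

In either case, one profile contains $1/2$ and the other has no coordinate closer than $3\varepsilon$ to $1/2$. No estimate is accurate for both. By Lemma 1, their KL divergence is at most $CB_K^{-c}$. Pinsker's inequality then shows that $B_K^{\Omega(1)}$ samples are necessary. ∎
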